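# MOMENT MATCHING IS NOT A BOUND: SHARP SPECTRAL ESTIMATES FOR THE OVERLAP OF TWO LOG-CONCAVE FLOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The product of two pretrained flows is governed by an overlap integral of their endpoint posteriors. CompFM estimates this integral by Gaussian moment matching, using velocities and velocity Jacobians. We ask what these measurements can certify about the true overlap, and answer the question for log-concave factors. Querying the models at a *consensus pair* of points splits the log-overlap exactly into an explicit term and a residual $\Delta$. If $\lambda_j$ are the eigenvalues of the product of the two normalized score Jacobians at that pair, moment matching predicts $\Delta=-\frac12\sum_j\log(1-\lambda_j)$. We prove that, in every dimension,

$$10^{-4}\sum_j\big[-\log(1-\lambda_j)-\lambda_j\big]\;\le\;\Delta\;\le\;\log(1+\kappa)\sum_j\sqrt{\lambda_j},$$

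where $\kappa$ measures smoothness. The lower bound is quadratic in the small eigenvalues, and both exponents, $2$ and $1/2$, are optimal. The same spectrum bounds the error of the composed velocity. The lower bound needs no smoothness and gives a multiplicative stability theorem for the Gaussian correlation inequality. Its gain can be exponential in the dimension, whereas the earlier covariance-based estimate gains at most a linear factor.

## 1 INTRODUCTION

Suppose that flows for $p^A$ and $p^B$ are available and samples from $p^Ap^B$ are wanted. Anonymous (2027) shows that the intermediate marginals of the product are proportional to $p_t^Ap_t^BR_t$, where $R_t$ is an overlap integral of the two endpoint posteriors. Their sampler, CompFM, substitutes a Gaussian surrogate $\hat R_t$. It comes with a positive-definiteness certificate, which always holds for log-concave factors.

That certificate guarantees that the surrogate is finite but says nothing about its accuracy. The accompanying error bounds apply as $t\to1$, or under an assumption that the posteriors are nearly Gaussian. This leaves a basic question. *At an arbitrary time, what do the two velocities and their Jacobians force the true $R_t$ to be?*

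We make four contributions.

1. **An exact reduction (§3).** Every $(x,t)$ has a unique pair of query points at which the models predict the same endpoint and reproduce the fused posterior. The unknown part of $\log R_t$ is then the deficit in a Gaussian correlation inequality (Thm. 1).
2. **A spectral certificate (§4).** The eigenvalues of the product of the two Jacobians bound this deficit from both sides, with no dependence on dimension (Thm. 2). They also bound the velocity error (Cor. 1).
3. **Stability of Gaussian correlation (§5).** For convex sets with a common Gaussian barycenter, the logarithm of the correlation ratio is at least a constant times $\sum_j\lambda_j^2$ (Thm. 3, Cor. 2). This is the main technical result.
4. **Sharpness (§6).** Neither exponent can be improved. The surrogate can diverge while the residual stays bounded, and it can tend to zero while the residual diverges (Prop. 1).

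## 2 RELATED WORK

**Composing generative models.** Du et al. (2023) observed that noising does not commute with taking products. Linhart et al. (2026) and Anonymous (2027) correct the mismatch by fusing Gaussian approximations of the posteriors. Soiffer et al. (2026) compute the error of naive composition for Gaussian factors, and Touron et al. (2026) study Langevin dynamics along the approximate paths. Our bounds concern the exact path for non-Gaussian factors.

**Agreement between denoisers.** Adjusting the inputs of several models until their outputs agree is the principle of expectation-consistent inference (Opper & Winther, 2005) and consensus equilibrium (Buzzard et al., 2018). Our consensus pair is a first-moment instance of that idea. Our contribution is the estimate of what remains after agreement.

**Gaussian correlation.** Royen (2014) proved that symmetric convex sets are nonnegatively correlated under the standard Gaussian measure $\gamma$. Building on Milman (2025), Nakamura & Tsuji (2025) treated sets with a common barycenter and found the equality cases for centered sets. Courtade (2026) gave a stochastic proof and a version with a linear tilt, which is the statement $\delta\ge0$ in our Thm. 3; see also Ammari et al. (2026). Milman et al. (2026) improve the inequality by the factor $1/\gamma(\Omega_A+\Omega_B)$. That factor is not a function of the covariances, and it equals one for any two nonparallel slabs.

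**Quantitative versions.** The closest earlier result is due to De et al. (2020). For symmetric convex sets they bound $\gamma(\Omega_A\cap\Omega_B)-\gamma(\Omega_A)\gamma(\Omega_B)$ below by $c\min\{W,W/\log^2(1/W)\}$. In our notation, $W=\frac12\gamma(\Omega_A)\gamma(\Omega_B)\sum_j\lambda_j$. Even without the logarithm, such an estimate certifies a correlation ratio of at most $1+O(d)$. Our bound adds over independent blocks, can certify a ratio $e^{cd}$, and needs no symmetry. Theirs is stronger for sets of large measure with a very small spectrum.

## 3 THE EXACT STRUCTURE OF THE OVERLAP

**Setup.** Each model has path $x_t=(1-t)x_0+tx_1$, with $x_0\sim\mathcal N(0,I_d)$ independent of $x_1\sim p^i$. Fix $0<t<1$ and write $\tau=(1-t)^2/t^2$ and $k_t(x|x_1)=\mathcal N(x;tx_1,(1-t)^2I)$. The posterior $p^i(x_1|x)$ has mean $m^i(x)=x+(1-t)v^i(t,x)$ and covariance $\Sigma^i(x)$. The marginal $p^i_t$ has score $s_t^i(x)=(tm^i(x)-x)/(1-t)^2$. The superscript $AB$ refers to the exact flow for the normalized product. The overlap is

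$$R_t(x)=\int\frac{p^A(x_1|x)\,p^B(x_1|x)}{k_t(x|x_1)}\,dx_1 .$$

The surrogate $\hat R_t$ is the same integral with each posterior replaced by $\mathcal N(m^i,\Sigma^i)$. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm.

**Assumption 1 (log-concave factors).** The densities $p^A,p^B$ are log-concave and $\int p^Ap^B>0$.

**Remark 1 (the query point must move).** Moments measured at $x$ itself cannot give a general lower bound. Let $p^A,p^B$ be uniform on $[-1,\eta]$ and $[-\eta,1]$. As $\eta\downarrow0$ the posterior moments converge and $\hat R_t(x)$ has a positive limit, while $R_t(x)\to0$.

**Theorem 1 (consensus factorization; exact).** *Under Assumption 1, for every $x$ there is exactly one pair $(x^A,x^B)$ with*

$$x^A=x+(1-t)^2s_t^B(x^B),\qquad x^B=x+(1-t)^2s_t^A(x^A).\tag{1}$$

*At this pair the predictions agree: $m^A(x^A)=m^B(x^B)=:z$. Moreover $\log R_t(x)=\mathcal A+\Delta$, where*

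$$\mathcal A=d\log t+\log\frac{p_t^A(x^A)\,p_t^B(x^B)}{p_t^A(x)\,p_t^B(x)}-(1-t)^2\big\langle s_t^A(x^A),s_t^B(x^B)\big\rangle,$$

$$\Delta=\log\int\frac{p^A(x_1|x^A)\,p^B(x_1|x^B)}{\mathcal N(x_1;z,\tau I)}\,dx_1 .$$

The log-density ratios in $\mathcal A$ are line integrals of scores, so $\mathcal A$ can be computed from velocities alone. The remaining problem is to estimate $\Delta$.

## 4 A SPECTRAL CERTIFICATE

At the consensus pair, define the normalized score Jacobians

$$J_i=-(1-t)^2\nabla s_t^i(x^i)=(1-t)\big[I-t\nabla v^i(t,x^i)\big]=I-\Sigma^i(x^i)/\tau .$$

Log-concavity gives $0\preceq J_i\prec I$, so the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $J_AJ_B$ lie in $[0,1)$. Moment matching in the integral defining $\Delta$ gives

$$\hat\Delta=-\tfrac12\log\det(I-J_AJ_B).$$

Put $\omega(\lambda)=-\log(1-\lambda)-\lambda\ge\lambda^2/2$. Then $\sum_j\omega(\lambda_j)$ is $2\hat\Delta$ with its first-order term removed.

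**Theorem 2 (two-sided bound).** *Let $e=s_t^{AB}(x)-s_t^A(x^A)-s_t^B(x^B)$. Under Assumption 1,*

$$\Delta\;\ge\;10^{-4}\sum_j\omega(\lambda_j)+\tfrac12(1-t)^2\|e\|^2 .$$

*If in addition $\nabla\log p^A$ and $\nabla\log p^B$ are $L$-Lipschitz on $\mathbb R^d$, then*

$$\Delta\;\le\;\log(1+\tau L)\sum_j\sqrt{\lambda_j}-\tfrac12(1-t)^2\|e\|^2 .$$

**Corollary 1 (velocity certificate).** *Under both hypotheses of Thm. 2,*

$$\Big\|v^{AB}(t,x)-\frac{z-x}{1-t}\Big\|^2\;\le\;\frac{\log(1+\tau L)}{t^2}\sum_j\sqrt{\lambda_j}.$$

**What the spectrum measures.** The sum $\sum_j\sqrt{\lambda_j}$ is at most the rank of $J_AJ_B$. It acts as a count of the directions that both models constrain. The bounds depend on these shared directions, however non-Gaussian either model is elsewhere.

**Finding the pair.** Alternating the two equations in (1) gives a map whose Jacobian at the fixed point is $J_BJ_A$. Under the Lipschitz hypothesis, this map is a global contraction with ratio at most $(\tau L/(1+\tau L))^2$, by (8) below.

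## 5 THEORY

Theorem 2 is a rescaling of the following inequality.

**Theorem 3 (spectral Gaussian correlation inequality).** *Let $f,g$ be log-concave functions on $\mathbb R^d$ such that $f\gamma$ and $g\gamma$ are centered probability measures, with covariances $I-J_A$ and $I-J_B$. Let $\lambda_j$ be the eigenvalues of $J_AJ_B$. Define*

$$\Delta=\log\int fg\,d\gamma,\qquad \delta=\inf_{\theta\in\mathbb R^d}\log\int fg\,e^{\theta\cdot\xi}\,d\gamma(\xi),\qquad\bar\xi=e^{-\Delta}\int\xi\,fg\,d\gamma .$$

*(i) We have $\;\Delta-\frac12\|\bar\xi\|^2\ge\delta\ge10^{-4}\sum_j\omega(\lambda_j)$.*

*(ii) If $\nabla\log f$ and $\nabla\log g$ are $\kappa$-Lipschitz, then $\;\Delta+\frac12\|\bar\xi\|^2\le\log(1+\kappa)\sum_j\sqrt{\lambda_j}$.*

**Corollary 2 (multiplicative stability for convex sets).** *Let $\Omega_A,\Omega_B$ be convex sets of positive measure. Suppose that the conditional measures $\gamma(\cdot\,|\,\Omega_i)$ have a common mean $z$ and covariances $I-J_i$. Then*

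$$\gamma(\Omega_A\cap\Omega_B)\;\ge\;\gamma(\Omega_A)\,\gamma(\Omega_B)\,\exp\Big(\tfrac12\|z\|^2+10^{-4}\sum_j\omega(\lambda_j)\Big).$$

In particular, a correlation ratio of at most $e^\varepsilon$ forces $\operatorname{tr}[(J_AJ_B)^2]\le2\cdot10^4\,\varepsilon$. This holds in every dimension and for sets of arbitrarily small measure.

**Why the lower bound holds.** We evaluate $f$ and $g$ at two Gaussian vectors and increase their correlation from zero. The difficulty is that each factor then changes the other's Jacobian, and can destroy the curvature that was measured. We show that any such change is paid for by the deficit (Lemma 3). We also show that whatever shared curvature survives makes the deficit grow (Lemma 4). In both cases the deficit is at least a constant times $\sum_j\lambda_j^2$. Appendix A contains the proofs.

## 6 SOLVABLE EXAMPLES

Take even factors, $x=0$ and $t=\frac12$. The consensus pair is then $(0,0)$, and $\log\hat R_t(0)-\log R_t(0)=\hat\Delta-\Delta$. The following examples therefore apply directly to the CompFM surrogate.

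**Proposition 1 (sharpness).**

*(a) Let $p^A\propto\exp(-\frac12(\|x_1\|-\sqrt d)_+^2)$ and $p^B=\mathcal N(0,I)$, so that $L=1$. Then $\Delta\le\log2$, while every $\lambda_j\ge c/\sqrt d$ for an absolute $c>0$. Hence $\hat\Delta\ge c\sqrt d/2$, and no universal lower bound $\Delta\ge c'\sum_j\lambda_j^p$ holds with $p<2$.*

*(b) Let $d=1$ and $p^A=p^B\propto\exp(-\frac12(|x_1|-b)_+^2)$, so that $L=1$. Then $\Delta/\lambda_1^p\to\infty$ as $b\to\infty$, for every $p>\frac12$. Along suitable tensor powers, $\Delta\to\infty$ and $\hat\Delta\to0$.*

*(c) Let $d=1$ and $p^A=p^B=\mathcal N(0,1/L)$. Then $\Delta=\hat\Delta=\frac12\log\frac{(1+L)^2}{1+2L}$. Thus the logarithmic factor in the upper bound is necessary, and $\omega$ has the correct growth at $1$.*

Positive definiteness holds everywhere in these examples. Part (a) shows that the first-order term of the surrogate must be removed from any dimension-free lower bound.

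## 7 LIMITATIONS

We treat products of two log-concave factors with exact velocity fields. Multimodal data, negative exponents and network error are not covered, and we report no experiments. The exponents are optimal, but we have not tried to optimize the constant $10^{-4}$. The upper bound uses one global parameter, $L$, through a logarithm. We do not know whether $\Delta\le\hat\Delta+C\sum_j\sqrt{\lambda_j}$ holds without smoothness.

## 8 CONCLUSION

For log-concave flows, two Jacobians measured at the consensus pair confine the exact overlap at every time and in every dimension. Moment matching is linear in the small eigenvalues of their product, while the truth can range from quadratic to square-root dependence. The quadratic end of this range is a multiplicative stability theorem for the Gaussian correlation inequality.

## A PROOFS

We use the following three published results.

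* **Brascamp & Lieb (1976).** If a probability measure $\pi$ is proportional to a log-concave function times $\mathcal N(y,C)$, then $\operatorname{Var}_\pi\chi\le\mathbb E_\pi[\nabla\chi^\top C\,\nabla\chi]$ for smooth $\chi$.
* **Royen (2014); see Latała & Matlak (2017).** Let $(X_1,X_2)$ be centered Gaussian, with covariance obtained from $C\succ0$ by multiplying its off-diagonal blocks by $\rho$. For symmetric convex sets $\Omega_1,\Omega_2$, the probability $\mathbb P(X_1\in\Omega_1,X_2\in\Omega_2)$ is nondecreasing in $\rho\in[0,1]$. This is proved there for boxes and passes to symmetric convex sets by approximation with intersections of slabs. Integrating over level sets extends it to even log-concave functions.
* **Bhatia & Kittaneh (1990).** Singular values in decreasing order satisfy $2s_j(X^\top Y)\le s_j(XX^\top+YY^\top)$.

### A.1 Theorem 1

Since $tm^i(y)=y+(1-t)^2s^i_t(y)$, system (1) is equivalent to

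$$m^A(x^A)=m^B(x^B)=z,\qquad x^A+x^B=x+tz\tag{2}$$

for some $z$.

*Existence and uniqueness.* Let $\Lambda_i$ be the log-Laplace transform of $p^i(\cdot|x)$. Tilting this posterior by $\theta$ gives the posterior at $x+t\tau\theta$. Hence $\nabla\Lambda_i(\theta)=m^i(x+t\tau\theta)$ and $0\prec\nabla^2\Lambda_i\preceq\tau I$.

The Legendre transform $\Lambda_i^*$ is therefore $\tau^{-1}$-strongly convex. It has a subgradient exactly on the interior of the support of $p^i$, where $\nabla\Lambda_i^*=(\nabla\Lambda_i)^{-1}$. These two interiors meet by Assumption 1, so subdifferentials add. The function

$$z\mapsto\Lambda_A^*(z)+\Lambda_B^*(z)-\|z-x/t\|^2/(2\tau)$$

is lower semicontinuous and strongly convex, and so has exactly one critical point. With $x^i=x+t\tau\nabla\Lambda_i^*(z)$, its critical-point equation is (2).

*Factorization.* Put $a=x^A-tz=-(1-t)^2s^A_t(x^A)$, and define $b$ likewise for $B$. Then $x-tz=a+b$. Apply the identity

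$$\|a+b-w\|^2+\|w\|^2=\|a-w\|^2+\|b-w\|^2+2a\cdot b$$

with $w=t(x_1-z)$ to obtain

$$k_t(x|x_1)=\frac{k_t(x^A|x_1)\,k_t(x^B|x_1)}{k_t(tz|x_1)}\,e^{-a\cdot b/(1-t)^2}.\tag{3}$$

Here $k_t(tz|x_1)=t^{-d}\mathcal N(x_1;z,\tau I)$. Substitution into $R_t(x)p_t^A(x)p_t^B(x)=\int p^Ap^B\,k_t(x|x_1)\,dx_1$ proves the claim. □

### A.2 Gaussian smoothing

Let $F$ be log-concave on $\mathbb R^n$ and not almost everywhere zero. Such a function grows at most exponentially. For $C\succ0$ define

$$u(C,y)=\log\int F(x)\,\mathcal N(x;y,C)\,dx,\qquad K(C,y)=-\nabla_y^2u,\qquad\pi_{C,y}\propto F\cdot\mathcal N(y,C).$$

The measure $\pi_{C,y}$ has mean $y+C\nabla u$ and covariance $C-CKC$. Thus $0\preceq K\prec C^{-1}$. The derivative with respect to $C$ in a symmetric direction $H$ is

$$\partial_Hu=\tfrac12\operatorname{tr}\big[H(\nabla u\nabla u^\top-K)\big].\tag{4}$$

If $0$ is interior to the support of $F$, set

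$$\Phi_F(C)=\min_\theta\log\int F(x)e^{\theta\cdot x}\,\mathcal N(x;0,C)\,dx=\min_y\big[u(C,y)+\tfrac12y^\top C^{-1}y\big].$$

The objective is coercive and has a positive-definite Hessian. Its minimizer $y^*$ is the unique point for which $\pi_{C,y^*}$ is centered, and it depends smoothly on $C$. Write $K_F^*(C)=K(C,y^*)$.

**Lemma 1 (derivative bounds).**

*(a) If $C\succeq I$, then $\sum_k(\partial_{y_k}K)^2\preceq4K$.*

*(b) We have $\partial_H\Phi_F=-\frac12\operatorname{tr}(HK_F^*)$ and $|\partial_H^2\Phi_F|\le\frac12\|C^{-1/2}HC^{-1/2}\|^2$.*

*Proof.* (a) Let $X\sim\pi_{C,y}$ and $\zeta=C^{-1}(X-\mathbb EX)$. Then $\operatorname{Cov}\zeta=C^{-1}-K\preceq I$ and $\nabla^3u=\mathbb E\zeta^{\otimes3}$. By Brascamp–Lieb, the bilinear form

$$\mathcal Q(\chi,\chi')=\mathbb E[\nabla\chi(\zeta)^\top C^{-1}\nabla\chi'(\zeta)]-\operatorname{Cov}(\chi(\zeta),\chi'(\zeta))$$

is positive semidefinite. Take $\chi=v\cdot\zeta$ and $\chi'=\zeta^\top N\zeta$ with $N$ symmetric. Then

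$$\mathcal Q(\chi,\chi)=v^\top Kv,\qquad\mathcal Q(\chi',\chi')\le4\|N\|^2,\qquad\mathcal Q(\chi,\chi')=-\nabla^3u[v,N].$$

Cauchy–Schwarz and a supremum over $N$ give $\sum_k\|(\partial_{y_k}K)v\|^2\le4v^\top Kv$.

(b) At the minimizer, $\nabla u=-C^{-1}y^*$. The first formula follows from (4) and the envelope theorem.

For the second, a linear change of variables reduces to $C=I$. Let $X\sim\pi_{I,y^*}$, which is centered with covariance $\Sigma\preceq I$. Expanding $\log\det(I+sH)$, $(I+sH)^{-1}$ and the minimizing tilt in $s$ gives

$$\partial_H^2\Phi_F=\tfrac12\|H\|^2-\operatorname{tr}(H^2\Sigma)+\min_v\operatorname{Var}\big(v\cdot X+\tfrac12X^\top HX\big).$$

As in Cordero-Erausquin et al. (2004), the question is now the variance of a quadratic form. Taking $v=0$ and applying Brascamp–Lieb places the last term in $[0,\operatorname{tr}(H^2\Sigma)]$. Since $\operatorname{tr}(H^2\Sigma)\le\|H\|^2$, the claim follows. □

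### A.3 Interpolating the correlation

From now on $F(x_1,x_2)=f(x_1)g(x_2)$ on $\mathbb R^{2d}$, and we write

$$K=\begin{pmatrix}P&-M\\-M^\top&Q\end{pmatrix}.$$

**Lemma 2 (sign of the cross term).** *For all log-concave $f,g$, all $C\succ0$ and all $y$, we have $\operatorname{tr}(C_{12}^\top M)\ge0$.*

*Proof.* Suppose first that $f,g$ are even and $y=0$, so that $\nabla u=0$. By (4), the stated trace is the logarithmic derivative at $\rho=1$ in Royen's theorem, and is nonnegative.

For the general case we rotate two independent copies, a device used in this setting by Milman (2025), Nakamura & Tsuji (2025) and Mulgund (2026). Let $X,X'$ be independent with law $\pi_{C,y}$. Put $U=(X+X')/\sqrt2$ and $V=(X-X')/\sqrt2$. Given $U$, the law of $V$ is proportional to $F_U\cdot\mathcal N(0,C)$, where

$$F_U(v)=F\Big(\frac{U+v}{\sqrt2}\Big)F\Big(\frac{U-v}{\sqrt2}\Big).$$

This is a tensor product of two even log-concave functions. Also $\operatorname{Cov}X=\mathbb EVV^\top=\mathbb E\operatorname{Cov}(V|U)$. Since $K$ is affine in the covariance, $K_F(C,y)=\mathbb E\,K_{F_U}(C,0)$. The even case finishes the proof. □

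Now let $f,g$ be as in Thm. 3. The origin is interior to both supports, $\Phi_f(I)=\Phi_g(I)=0$, $K_f^*(I)=J_A$ and $K^*_g(I)=J_B$.

Scale the off-diagonal blocks of $C$ from zero up to their full value. Lemmas 1(b) and 2 show that $\Phi_F$ is nondecreasing along this path. Therefore

$$\Xi(C):=\Phi_F(C)-\Phi_f(C_{11})-\Phi_g(C_{22})\ge0\qquad\text{for every }C\succ0.\tag{5}$$

Let $C_r=\begin{pmatrix}I&rI\\rI&I\end{pmatrix}$ and $\psi(r)=\Xi(C_r)$ for $0\le r<1$. Let $P_r,Q_r,M_r$ be the blocks of $K_F^*(C_r)$, in the notation above. Then

$$\psi(0)=0,\qquad\psi'(r)=\operatorname{tr}M_r\ge0,\qquad\psi(r)\le\delta.\tag{6}$$

To see the last inequality, fix $\theta$ and take $(X_1,X_2)\sim\mathcal N(0,C_r)$. By definition, $\psi(r)\le\log\mathbb E[f(X_1)e^{\theta\cdot X_1}g(X_2)]$. As $r\uparrow1$, the right side tends to $\log\int fge^{\theta\cdot\xi}d\gamma$, by continuity of the Ornstein–Uhlenbeck semigroup in $L^2(\gamma)$. Monotonicity of $\psi$ gives the claim.

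The same argument with blocks $S$ and $rS$ recovers Courtade's tilted inequality:

$$\Phi_f(S)+\Phi_g(S)\le\Phi_{fg}(S)\qquad\text{for every }S\succ0.\tag{7}$$

**Lemma 3 (the deficit controls the change of the Jacobians).** *For $0\le r\le\frac18$,*

$$\nu:=\|P_r-J_A\|^2+\|Q_r-J_B\|^2\le21\,\psi(r).$$

*Proof.* Let $H=\frac18\operatorname{diag}(P_r-J_A,\,Q_r-J_B)$. Then $H\succeq-\frac18I$, so $C_r+sH\succeq\frac34I$ for $s\in[0,1]$. Lemma 1(b) gives $\partial_H\Xi(C_r)=-\nu/16$. Applied to each of the three terms of $\Xi$, it also gives

$$\partial_H^2\Xi\le\tfrac{16}9\|H\|^2=\nu/36$$

along this segment. By (5) and Taylor's formula,

$$0\le\Xi(C_r+H)\le\psi(r)-\frac\nu{16}+\frac\nu{72}=\psi(r)-\frac{7\nu}{144}.\qquad\square$$

### A.4 Growth of the deficit

Write $D=\begin{pmatrix}I&I\\I&I\end{pmatrix}$ and $\phi(P,Q)=\operatorname{tr}(PQPQ)$.

**Lemma 4 (shared curvature produces correlation).** *Let $f,g$ be any log-concave functions and let $0<\varepsilon\le\frac17$. At every $y$, the blocks of $K(I+\varepsilon D,y)$ satisfy*

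$$\operatorname{tr}M\ge\frac\varepsilon{18}\,\phi(P,Q).$$

*Proof.* We may multiply $F$ by $e^{-\eta\|x\|^2/2}$ and let $\eta\downarrow0$ at the end. Brascamp–Lieb then gives $K(C,\cdot)\succeq(C+\eta^{-1}I)^{-1}$. All inverses below are therefore bounded. Together with Lemma 1(a), this makes all the stochastic integrals true martingales.

*Step 1 (revealing the common noise).* We apply stochastic localization (Eldan, 2013) to the noise shared by the two factors. For $s\in[0,\varepsilon]$ let $C(s)=I+(\varepsilon-s)D$. With $W$ a Brownian motion in $\mathbb R^d$, solve

$$dY_s=D\nabla u(C(s),Y_s)\,ds+(dW_s,dW_s),\qquad Y_0=y.$$

The drift is Lipschitz. For the rest of the proof, $K,P,Q,M$ are evaluated at $(C(s),Y_s)$. We have $0\prec K\preceq I$. At $s=\varepsilon$ the covariance is block diagonal, so $M=0$.

Differentiating (4) twice in $y$ and applying Itô's formula gives

$$dK=KDK\,ds+\sum_{k=1}^d(\partial_{y_k}+\partial_{y_{d+k}})K\,dW_k .$$

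The drifts of the blocks are thus

$$\dot P=(P-M)(P-M)^\top,\qquad\dot Q=(Q-M)^\top(Q-M),\qquad\dot M=-(P-M)(Q-M).$$

Let $S_k$ and $T_k$ be the symmetric coefficients of $dW_k$ in $dP$ and $dQ$. Lemma 1(a) and the inequality $(X+Y)^2\preceq2X^2+2Y^2$ give

$$\sum_kS_k^2\preceq8P,\qquad\sum_kT_k^2\preceq8Q .$$

Set $h=\operatorname{tr}(PQ)$ and $\mathcal I=\mathbb E\int_0^\varepsilon h\,ds$.

*Step 2 (the initial trace is at least $\mathcal I/3$).* Put $N=MQ^{-1}M^\top$ and $q=\operatorname{tr}N$. The Schur complement gives $0\preceq N\preceq P$. The function $q$ is jointly convex in $(M,Q)$, so its second-order Itô term is nonnegative. Using $(Q-M)Q^{-1}M^\top=M^\top-N$, its first-order drift is

$$-2\langle P-M,M-N\rangle-\|M-N\|^2=\|P-M\|^2-\|P-N\|^2\ge-2\operatorname{tr}(PM).$$

The last step uses $\|P-N\|\le\|P\|$. Moreover,

$$|\operatorname{tr}(PM)|\le\|Q^{1/2}P\|\,\|MQ^{-1/2}\|\le\sqrt{hq}.$$

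Let $\mathcal X=\mathbb E\int_0^\varepsilon q\,ds$. Since $q$ vanishes at time $\varepsilon$, Cauchy–Schwarz gives $\mathbb Eq\le2\sqrt{\mathcal I\mathcal X}$ at every time. Integrating gives $\mathcal X\le4\varepsilon^2\mathcal I$, and hence

$$\mathbb E\int_0^\varepsilon|\operatorname{tr}(PM)|\,ds\le2\varepsilon\mathcal I.$$

Exchanging $f$ and $g$ gives the same bound for $\operatorname{tr}(MQ)$. Also $|\operatorname{tr}(M^2)|\le\|M\|^2\le q$. Consequently

$$\operatorname{tr}M\big|_{s=0}=\mathbb E\int_0^\varepsilon\operatorname{tr}[(P-M)(Q-M)]\,ds\ge(1-4\varepsilon-4\varepsilon^2)\,\mathcal I\ge\mathcal I/3 .$$

*Step 3 (the initial value of $\phi$ is at most $6\mathcal I/\varepsilon$).* The drift of $\phi(P,Q)$ is

$$2\operatorname{tr}(\dot PQPQ)+2\operatorname{tr}(\dot QPQP)+\sum_k\big[\operatorname{tr}(S_kQS_kQ)+\operatorname{tr}(PT_kPT_k)+4\operatorname{tr}(S_kT_kPQ)\big].$$

Every term except the last is nonnegative. By Step 1 and Cauchy–Schwarz, $\Theta=P^{-1/2}(\sum_kS_kT_k)Q^{-1/2}$ has operator norm at most $8$. The matrix $Z=Q^{1/2}P^{1/2}$ is a contraction with $\|Z\|^2=h$. Therefore

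$$\Big|\sum_k\operatorname{tr}(S_kT_kPQ)\Big|=\big|\operatorname{tr}(\Theta\,ZZ^\top Z)\big|\le8\sum_js_j(Z)^3\le8h .$$

The drift of $\phi$ is thus at least $-32h$. Since $\phi=\sum_js_j(Z)^4\le h$, we get $\phi|_{s=0}\le\mathbb Eh+32\mathcal I$ at every time. Averaging over $[0,\varepsilon]$ gives

$$\phi\big|_{s=0}\le(\varepsilon^{-1}+32)\,\mathcal I\le6\,\mathcal I/\varepsilon .$$

Combining Steps 2 and 3 proves the lemma. □

### A.5 Theorem 3(i)

The function minimized in the definition of $\delta$ has value $\Delta$ and gradient $\bar\xi$ at zero. Its Hessian is at most $I$ by Brascamp–Lieb. Evaluating it at $-\bar\xi$ gives $\delta\le\Delta-\frac12\|\bar\xi\|^2$.

*The quadratic bound.* For $0<r\le\frac18$ we have $C_r=(1-r)(I+\varepsilon D)$ with $\varepsilon=r/(1-r)\le\frac17$. Apply Lemma 4 to $F(\sqrt{1-r}\,\cdot)$, whose matrix $K$ at the corresponding point is $(1-r)K_F^*(C_r)$. This gives

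$$\psi'(r)=\operatorname{tr}M_r\ge\frac{r(1-r)^2}{18}\,\phi(P_r,Q_r)\ge\frac r{24}\,\phi(P_r,Q_r).$$

Integrate over $[0,\frac18]$ and use (6). Some $r$ in this interval must satisfy $\phi(P_r,Q_r)\le3072\,\delta$.

For positive semidefinite matrices,

$$\phi(P,Q)^{1/2}=\|Q^{1/2}PQ^{1/2}\|=\|P^{1/2}QP^{1/2}\|.$$

Change the two arguments one at a time, using $J_B\preceq I$, $P_r\preceq\frac87I$ and Lemma 3:

$$\begin{aligned}\Big(\sum_j\lambda_j^2\Big)^{1/2}=\phi(J_A,J_B)^{1/2}&\le\phi(P_r,Q_r)^{1/2}+\|P_r-J_A\|+\tfrac87\|Q_r-J_B\|\\&\le\sqrt{3072\,\delta}+\tfrac87\sqrt{42\,\delta}\le63\sqrt\delta .\end{aligned}$$

*Eigenvalues near one.* Let $\Gamma\succeq0$ and $S=(I+\Gamma)^{-1}$. The density of $\mathcal N(0,S)$ with respect to $\gamma$ is $\det(I+\Gamma)^{1/2}e^{-\xi^\top\Gamma\xi/2}$. Bounding the exponential by one gives the first inequality below. Jensen's inequality under the centered measure $f\gamma$ gives the second:

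$$\Phi_{fg}(S)\le\tfrac12\log\det(I+\Gamma)+\delta,\qquad\Phi_f(S)\ge\tfrac12\log\det(I+\Gamma)-\tfrac12\operatorname{tr}[\Gamma(I-J_A)].$$

The same lower bound holds for $g$ with $J_B$. By (7),

$$2\delta\ge\log\det(I+\Gamma)-\operatorname{tr}[\Gamma(2I-J_A-J_B)].$$

Let $\sigma_1\le\dots\le\sigma_d$ be the eigenvalues of $2I-J_A-J_B\succ0$. Choose $\Gamma$ with the same eigenvectors and with eigenvalues $(\sigma_j^{-1}-1)_+$. The Bhatia–Kittaneh inequality for $J_A^{1/2},J_B^{1/2}$ gives $\sigma_j\le2(1-\sqrt{\lambda_j})\le2(1-\lambda_j)$. Hence

$$2\delta\ge\sum_{\sigma_j<1}(\sigma_j-1-\log\sigma_j)\ge\sum_j\Big(\log\frac1{2e(1-\lambda_j)}\Big)_+ .$$

*Combining the bounds.* Put $\lambda_*=1-1/(2e)$. The ratio $\omega(\lambda)/\lambda^2$ is increasing and is less than $2$ at $\lambda_*$. For $\lambda>\lambda_*$ we have $\omega(\lambda)\le\omega(\lambda_*)+\log\frac{1-\lambda_*}{1-\lambda}$. Thus on $[0,1)$,

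$$\omega(\lambda)\le2\lambda^2+\Big(\log\frac1{2e(1-\lambda)}\Big)_+ .$$

Summing gives $\sum_j\omega(\lambda_j)\le(2\cdot63^2+2)\,\delta\le10^4\,\delta$. □

### A.6 Theorem 3(ii)

For the factor $f$ and any $a>0$, the posterior $\pi_{aI,y}$ has Fisher information matrix at most $(\kappa+a^{-1})I$. By Cramér–Rao, its covariance is at least $(\kappa+a^{-1})^{-1}I$. Equivalently,

$$K_f(aI,y)\preceq\frac\kappa{1+a\kappa}\,I.\tag{8}$$

The same holds for $g$, and for $fg$ with $2\kappa$ in place of $\kappa$.

For each $h\in\{f,g,fg\}$, run the Föllmer process

$$dY^h_s=b^h_s\,ds+dW_s,\qquad Y_0^h=0,\qquad b_s^h=\nabla u_h((1-s)I,Y_s^h),\qquad s\in[0,1].$$

The drifts are Lipschitz, so all three processes can use the same Brownian motion. Write $K_s^h=K_h((1-s)I,Y_s^h)$ and $\langle b,b'\rangle_*=\mathbb E\int_0^1b_s\cdot b'_s\,ds$. Itô's formula and (4) give the standard identities (see Lehec, 2013)

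$$db^h_s=-K^h_s\,dW_s,\qquad b_1^h=\nabla\log h(Y_1^h),\qquad\log\int h\,d\gamma=\mathbb E\log h(Y_1^h)-\tfrac12\|b^h\|_*^2 .$$

The initial values are $b_0^f=b_0^g=0$ and $b_0^{fg}=\bar\xi$.

*Comparing the three processes.* Bound the concave function $\log f$ by its tangent at $Y_1^f$. Since $Y_1^{fg}-Y_1^f=\int_0^1(b^{fg}_s-b^f_s)\,ds$ and $b^f$ is a martingale,

$$\mathbb E\log f(Y_1^{fg})\le\tfrac12\|b^f\|_*^2+\langle b^f,b^{fg}-b^f\rangle_* .$$

Add the corresponding inequality for $g$ and subtract $\frac12\|b^{fg}\|_*^2$. This gives

$$\Delta\le\langle b^f,b^g\rangle_*-\tfrac12\|b^{fg}-b^f-b^g\|_*^2 .$$

The process inside the last norm has constant mean $\bar\xi$. Jensen's inequality and the Itô isometry therefore yield

$$\Delta+\tfrac12\|\bar\xi\|^2\le\int_0^1(1-s)\,\mathbb E\operatorname{tr}(K^f_sK^g_s)\,ds .\tag{9}$$

*Returning to the measured Jacobians.* The computation in Step 1 of Lemma 4 gives, for $s<1$,

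$$\frac d{ds}\mathbb EK_s^f=\mathbb E[(K_s^f)^2]\preceq\frac{\mathbb EK_s^f}{1-s}.$$

Hence $(1-s)\mathbb EK^f_s\preceq K_0^f=J_A$. Together with (8), this gives

$$\int_0^1(1-s)\,\mathbb E[(K_s^f)^2]\,ds\preceq\log(1+\kappa)\,J_A,$$

and likewise for $g$. For every $X\succ0$,

$$2\operatorname{tr}(K^fK^g)\le\operatorname{tr}[X(K^f)^2]+\operatorname{tr}[X^{-1}(K^g)^2].$$

So the right side of (9) is at most $\frac12\log(1+\kappa)\,[\operatorname{tr}(XJ_A)+\operatorname{tr}(X^{-1}J_B)]$.

If $J_A,J_B\succ0$, choose

$$X=J_A^{-1/2}\big(J_A^{1/2}J_BJ_A^{1/2}\big)^{1/2}J_A^{-1/2},$$

the optimizer in the usual variational formula for matrix fidelity. Both traces then equal $\sum_j\sqrt{\lambda_j}$. In general, replace $J_i$ by $J_i+\eta I$ and let $\eta\downarrow0$. □

### A.7 Theorem 2 and Corollary 1

Write $x_1=z+\sqrt\tau\,\xi$. Let $f\gamma$ and $g\gamma$ be the laws of $\xi$ under $p^A(\cdot|x^A)$ and $p^B(\cdot|x^B)$. They are centered, with covariances $I-J_A$ and $I-J_B$. The function $f$ is $p^A(z+\sqrt\tau\xi)$ times the exponential of an affine function, and similarly for $g$. Both are log-concave, and the Lipschitz hypothesis gives $\kappa=\tau L$. The two definitions of $\Delta$ coincide.

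By (3), the law of $\xi$ under the fused posterior at $x$ is $e^{-\Delta}fg\gamma$. Hence $m^{AB}(x)=z+\sqrt\tau\,\bar\xi$. By (2), $s_t^A(x^A)+s_t^B(x^B)=(tz-x)/(1-t)^2$. It follows that

$$(1-t)\,e=\bar\xi,\qquad v^{AB}(t,x)-\frac{z-x}{1-t}=\frac{\bar\xi}t .$$

Theorem 3 now gives Thm. 2. Its two parts together give $\|\bar\xi\|^2\le\log(1+\tau L)\sum_j\sqrt{\lambda_j}$, which is Cor. 1. □

### A.8 Corollary 2

Translate the two conditional measures by $-z$, and write the results as $f\gamma$ and $g\gamma$. These satisfy the hypotheses of Thm. 3(i). A change of variables gives

$$\frac{\gamma(\Omega_A\cap\Omega_B)}{\gamma(\Omega_A)\gamma(\Omega_B)}=e^{\|z\|^2/2}\int fg\,e^{z\cdot\xi}\,d\gamma\ge e^{\|z\|^2/2+\delta}.\qquad\square$$

### A.9 Proposition 1

Here $\tau=1$. In (a) and (b), write $f=e^{-V}/Z$, where $V$ is the stated potential and $Z=\int e^{-V}d\gamma\le1$. Gaussian integration by parts gives $\operatorname{tr}J_A=\int\xi\cdot\nabla V\,f\,d\gamma$.

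(a) We have $Z\ge\gamma(\|\xi\|\le\sqrt d)\ge\frac12$. Thus $f\le2$ and $\Delta\le\log2$. Rotational symmetry gives $J_A=aI$, and $J_B=\frac12I$. With $U=(\|\xi\|-\sqrt d)_+$,

$$da\ge\sqrt d\int Ue^{-U^2/2}\,d\gamma .$$

The integral is positive for every $d$. It has a positive limit, because $\|\xi\|-\sqrt d$ converges in law to $\mathcal N(0,\frac12)$. Hence $\lambda_j=a/2\ge c/\sqrt d$. The remaining claims follow from $\hat\Delta\ge\frac12\sum_j\lambda_j$ and $\sum_j\lambda_j^p\ge c^pd^{1-p/2}$.

(b) Here $\sqrt{\lambda_1}=J_A$. As $b\to\infty$,

$$J_A\le\frac{2e^{-b^2/2}}{Z\sqrt{2\pi}}\int_0^\infty(b+y)\,y\,e^{-by}\,dy=O(e^{-b^2/2}).$$

On the other hand,

$$e^\Delta-1=\operatorname{Var}_\gamma f\ge(1-e^{-1/2})^2\,\gamma(|\xi|\le b)\,\gamma(|\xi|\ge b+1)=e^{-b^2/2-O(b)} .$$

Hence $\Delta/\lambda_1^p\to\infty$ for every $p>\frac12$, and $\hat\Delta=O(e^{-b^2})$. Both $\Delta$ and $\hat\Delta$ add under tensor products. Taking $\lfloor e^{3b^2/4}\rfloor$ copies gives the last claim.

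(c) Moment matching is exact for Gaussians, and $J_A=J_B=L/(1+L)$. □
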